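# The Dispersive Discrete-Time Poisson Wiretap Channel at High Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soltani and Rezki proved that the secrecy capacity of the degraded discrete-time Poisson wiretap channel stays bounded as the allowed intensity grows. We ask whether this remains true when the eavesdropper's photons can be delayed from one slot to another. It does not, because the shot noise of bright pulses then hides the dim pulses sent between them. We assume that both receivers count photons and that the impulse responses are fixed and known. Let $P$ be the smaller of the peak- and average-intensity limits.

If the legitimate link is memoryless and the eavesdropper's delays form a finite set $S$, the secrecy capacity is $\frac{1-\tau(S)}4\log P+O(1)$ nats per slot, where $\tau(S)$ is the least density of translates of $S$ that cover the integers. This holds for all gains and dark currents. For a memoryless legitimate link we also show that infinitely many delays give the pre-log $1/4$, determine the pre-log rate-equivocation region, and find the second-order term for a geometric response.

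For memoryless multi-aperture Poisson wiretap channels with arbitrary nonnegative gain matrices, we find the secrecy capacity to within $O(\log\log P)$. For two finite impulse responses, we deduce that the secrecy capacity is bounded if the eavesdropper's response divides the legitimate one without cancellation, and grows logarithmically otherwise.

## I. Introduction

We describe the question, review the related work, and then list the results.

### A. Background

In an intensity-modulated optical link with direct detection, the receiver counts photons in each time slot, and the count is Poisson distributed. Three standard operations turn a Poisson stream of photons into another Poisson stream: deleting photons at random, adding independent ones, and delaying each by an independent random amount.

The eavesdropper of the degraded discrete-time Poisson wiretap channel (DT–PWC) is obtained from the legitimate receiver by the first two operations. Soltani and Rezki [1, Theorems 9 and 10] showed that these are worth only a bounded number of secret nats per slot, however bright the transmitter is.

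This paper concerns the third operation. It occurs when the eavesdropper collects reflected or scattered light, or when her counting windows are not aligned with the slots. Its effect on the mean counts is a linear filter, which she can invert. If the noise were additive Gaussian of fixed variance, the secrecy capacity would therefore remain bounded (see Remark 1). Shot noise behaves differently: she can subtract the mean of an echo, but not its fluctuations.

### B. Summary of Prior Work

The wiretap channel is due to Wyner [2] and to Csiszár and Körner [3]. Laourine and Wagner [4] solved the degraded continuous-time Poisson case. In discrete time, the capacity without secrecy grows like $\frac12\log P$ [5], while the secrecy capacity of the degraded memoryless channel is bounded [1]. Wang *et al.* [6] report the same saturation for a scalar channel with signal-dependent Gaussian noise.

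We model delays by the linear time-invariant Poisson channel, whose capacity without secrecy was studied by Aminian *et al.* [7]. For Gaussian multi-antenna wiretap channels, the secrecy capacity is unbounded only if the legitimate receiver sees part of the null space of the eavesdropper's matrix [8], [9]. A convolution matrix has no such null space. We know of no earlier determination of the secrecy pre-log of Poisson channels with memory or with several apertures.

Several ideas used below have antecedents. Spending power to raise the eavesdropper's noise is the artificial noise of Goel and Negi [10]. Here, however, the jamming signal may be known to the eavesdropper, since the randomness arises in her own detector. Keeping a signal at the noise level of an unintended receiver is familiar from Etkin, Tse and Wang [11]. Inputs of widely separated magnitudes, and a converse that conditions on their ordering, appear in Lapidoth's work on noncoherent networks [12]. Covering densities were studied by Newman [13] and by Bollobás, Janson and Riordan [14].

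### C. Contributions

Table I lists the results for the secrecy capacity $C_S$. None of the new results assumes degradedness.

**Table I. High-intensity secrecy capacity, in nats per slot.**

| Legitimate link | Eavesdropper's link | $C_S$ |
|---|---|---|
| Memoryless | Memoryless, degraded | $O(1)$, by [1] |
| Memoryless | Finite delay set $S$ | $\frac{1-\tau(S)}4\log P+O(1)$ |
| Memoryless | Infinite delay set | $(\frac14+o(1))\log P$ |
| Memoryless | Taps proportional to $e^{-\beta k}$ | $\frac14\log P-\frac14\sqrt{2\beta\log P}+O(\log\log P)$ |
| Finite response $g$ | Finite response $h$ | $(\sigma(g,h)+o(1))\log P$ |
| Gain matrix $\mathsf G$ | Gain matrix $\mathsf H$ | $\sigma(\mathsf G,\mathsf H)\log P+O(\log\log P)$ |

In particular, when the legitimate link is memoryless, one arbitrarily weak echo at the eavesdropper changes the pre-log from $0$ to $1/8$. This is so even if she has the larger gain and no dark current. The coefficient $\sigma(\mathsf G,\mathsf H)$ is an explicit finite maximum of weighted rank differences. It is attained by signaling at the intensities $P,P^{1/2},P^{1/4},\dots$.

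### D. Paper Organization

Section II defines the channel. Section III states the results, and Section IV proves them. Section V gives examples, and Section VI concludes.

## II. The Dispersive Discrete-Time Poisson Wiretap Channel

Logarithms are natural, $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$. The slot duration $\Delta$ of [1] is absorbed into the gains and dark currents. Dividing our rates by $\Delta$ gives nats per second.

### A. Channel Model

The transmitter sends intensities $X_1,\dots,X_n\ge0$, and $X_i=0$ for $i\notin[n]$. Given the input, the legitimate receiver and the eavesdropper observe independent counts

$$
Y_j\sim\mathrm{Poi}\big((g*X)_j+\lambda_B\big),\qquad Z_j\sim\mathrm{Poi}\big((h*X)_j+\lambda_E\big),\qquad j\ge1. \tag{1}
$$

Here $(h*X)_j=\sum_{k\ge0}h_kX_{j-k}$ and $\lambda_B,\lambda_E\ge0$. The responses $g,h$ are nonnegative, summable and known to all parties. They vanish at negative indices, and $g_0,h_0>0$. We write

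$$
\alpha_B=\sum_kg_k,\qquad \alpha_E=\sum_kh_k,\qquad S=\{k:h_k>0\}.
$$

The response $g$ always has finite support. The legitimate link is *memoryless* if $g_k=0$ for all $k\ge1$.

If the legitimate link is memoryless and $S=\{0\}$, then (1) is the DT–PWC. For a memoryless legitimate link and any $S$, the conditions $\alpha_E\le\alpha_B$ and $\lambda_B/\alpha_B\le\lambda_E/\alpha_E$ of [1] still make the channel degraded. One obtains $Z$ by thinning $Y$, delaying each photon by $k$ slots with probability $h_k/\alpha_E$, and adding dark counts.

The input satisfies $X_i\le\mathcal A$ and $\frac1n\sum_i\mathbb EX_i\le\mathcal E$, where one of the two limits may be infinite. We put

$$
P=\min(\mathcal A,\mathcal E).
$$

Our schemes use only inputs in $[0,P]$, and our converses use only $\sum_i\mathbb EX_i\le nP$. Each result therefore covers a peak constraint, an average constraint, or both. Asymptotic statements refer to $P\to\infty$ with the channel fixed.

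We also consider the memoryless *multi-aperture* channel. Its input in each slot is a vector $X\in\mathbb R_+^m$, and its outputs are conditionally independent counts

$$
Y_j\sim\mathrm{Poi}\big((\mathsf GX)_j+\lambda_B\big),\qquad Z_j\sim\mathrm{Poi}\big((\mathsf HX)_j+\lambda_E\big), \tag{2}
$$

where $\mathsf G,\mathsf H$ are finite nonnegative matrices with $m$ columns. The peak limit applies to each coordinate, and the average is taken over slots and coordinates.

### B. The Rate-Equivocation Region

A uniform message $W$ of rate $R$ is encoded stochastically. A nonnegative pair $(R,R_e)$ is achievable if some sequence of codes has vanishing error probability and $\liminf\frac1nH(W|Z)\ge R_e$. The closure of the set of achievable pairs is $\mathcal R$, and $C_S=\max\{R:(R,R)\in\mathcal R\}$.

We use the standard coding theorem for memoryless wiretap channels ([3]; see [15] for general alphabets). For any input distribution on the allowed symbols with finite mutual informations, $\mathcal R$ contains all pairs with

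$$
0\le R_e\le R\le I(X;Y),\qquad R_e\le I(X;Y)-I(X;Z). \tag{3}
$$

In the other direction, Fano's inequality gives, with or without memory,

$$
nR\le I(X;Y)+o(n),\qquad nR_e\le I(W;Y|Z)+o(n)\le I(X;Y|Z)+o(n), \tag{4}
$$

where $X,Y,Z$ now denote whole sequences.

## III. Main Results

All proofs are given in Section IV.

### A. A Memoryless Legitimate Link

For finite nonempty $S\subset\mathbb Z$, the *covering density* is

$$
\tau(S)=\inf_{n\ge1}\frac1n\min\{|T|:T\subset\mathbb Z,\ T+S\supseteq[n]\}. \tag{5}
$$

We need two known facts.

- There is a periodic set $T$ of density $\tau(S)$ with $T+S=\mathbb Z$ [14, Theorem 5.1].
- One has $\tau(S)\le(1+\log|S|)/|S|$ ([13]; see [14, Remark 3.3]).

For infinite $S$ we put $\tau(S)=0$.

**Theorem 1.** *Let the legitimate link be memoryless. If $S$ is finite, then*

$$
C_S=\frac{1-\tau(S)}4\log P+O(1).
$$

*If $S$ is infinite, then $(\frac14-o(1))\log P\le C_S\le\frac14\log P+O(1)$.*

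The scheme sends pulses of intensity about $P$ on a set $T$ with $T+S=\mathbb Z$. Every count of the eavesdropper then fluctuates by about $\sqrt P$, which conceals intensities up to $\sqrt P$ in the other slots. The legitimate receiver resolves about $P^{1/4}$ levels in that range. The converse extracts a covering set from an arbitrary codeword, by marking the largest input that contributes to each of the eavesdropper's counts.

The next result quantifies, for this channel, the tradeoff between rate and equivocation that was observed numerically in [1].

**Theorem 2.** *Let the legitimate link be memoryless. Then $\mathcal R/\log P$ converges in Hausdorff distance to*

$$
\Big\{(\rho,\rho_e):\ 0\le\rho_e\le\rho,\quad \rho_e\le\frac{1-\tau(S)}4,\quad \rho+\rho_e\le\frac12\Big\}.
$$

Thus, to first order, each nat of equivocation lowers the largest possible rate by one nat.

For an exponentially decaying response we can also determine the term after the pre-log.

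**Theorem 3.** *Let the legitimate link be memoryless, and let $h_k=h_0e^{-\beta k}$ for $k\ge0$, with $\beta>0$. Then*

$$
C_S=\frac14\log P-\frac14\sqrt{2\beta\log P}+O(\log\log P).
$$

### B. Multiple Apertures

For $D\subseteq[m]$, let $\mathbb R^D$ be the space of vectors in $\mathbb R^m$ supported in $D$. Let $\mathcal G(D)$ be the span of those rows of $\mathsf G$ whose support is contained in $D$, and define $\mathcal H(D)$ in the same way from $\mathsf H$. These rows are the detectors that receive no light from the apertures outside $D$. For $D'\subseteq D$ put

$$
F(D,D')=\dim\big(\mathcal G(D)+\mathcal H(D)+\mathbb R^{D'}\big)-\dim\big(\mathcal H(D)+\mathbb R^{D'}\big),
$$

so that $0\le F(D,D')\le|D\setminus D'|$. Define

$$
\sigma(\mathsf G,\mathsf H)=\max\sum_{k=0}^{d-1}2^{-k-1}F(D_k,D_{k+1}), \tag{6}
$$

where the maximum is over all chains $[m]=D_0\supsetneq D_1\supsetneq\dots\supsetneq D_d=\emptyset$ of any length.

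**Theorem 4.** *For the channel (2) with arbitrary nonnegative matrices $\mathsf G,\mathsf H$,*

$$
\sigma(\mathsf G,\mathsf H)\log P-O(1)\le C_S\le\sigma(\mathsf G,\mathsf H)\log P+m\log\log P+O(1).
$$

The chain with $d=1$ corresponds to signaling in the null space of $\mathsf H$, as in the Gaussian case. Longer chains use the dependence of the noise on the signal.

**Corollary 1.** *Suppose that $\mathsf G$ is the identity and $\mathsf H$ has rank $m$. Let $\kappa$ be the least size of a subset of $[m]$ that meets the support of every nonzero row of $\mathsf H$. Then $\sigma(\mathsf G,\mathsf H)=(m-\kappa)/4$. Consequently, computing the secrecy pre-log from integer gain matrices is NP-hard.*

### C. Dispersion on Both Links

Let $g$ and $h$ be supported in $\{0,\dots,L\}$. Let $\mathsf G_m=(g_{j-i})$ and $\mathsf H_m=(h_{j-i})$, with rows $j\in[m+L]$ and columns $i\in[m]$. Put $\sigma_m=\sigma(\mathsf G_m,\mathsf H_m)$.

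We say that *$h$ divides $g$ without cancellation* if $g=q*h$ for a real sequence $q$ such that $k+S\subseteq\operatorname{supp}g$ whenever $q_k\ne0$. The entries of $q$ may be negative.

**Theorem 5.** *For $g,h$ supported in $\{0,\dots,L\}$, the limit $\sigma(g,h)=\lim_{P\to\infty}C_S/\log P$ exists and is at most $1/4$. For every $m>L$,*

$$
\frac{\sigma_m}{m+L}\le\sigma(g,h)\le\frac{\sigma_m+2L}{m-L}. \tag{7}
$$

*If $h$ divides $g$ without cancellation, then $C_S$ is bounded in $P$. Otherwise $\sigma(g,h)\ge1/(16L+4)$.*

A receiver that records one count per window of length $\Delta$, with windows offset from the slots by $\theta\Delta$, has a response proportional to $(1-\theta,\theta)$.

**Corollary 2.** *Let $g=\alpha_B(1-\theta_B,\theta_B)$ and $h=\alpha_E(1-\theta_E,\theta_E)$, with fixed and known $\theta_B,\theta_E\in[0,1)$. Then*

$$
C_S=\begin{cases}
O(1),&\text{if }\theta_E=0\text{ or }\theta_E=\theta_B,\\[2pt]
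\frac18\log P+O(1),&\text{if }\theta_B=0<\theta_E,\\[2pt]
(\frac1{12}+o(1))\log P,&\text{otherwise.}
\end{cases}
$$

## IV. Proof of the Main Results

Throughout, $P$ is sufficiently large. The letter $c$ denotes a positive constant that depends only on the channel parameters and may change from line to line.

### A. Preliminaries

**Lemma 1.** *Let $O$ be any observation.*

*(a) If $U$ is integer valued and $\hat U$ is a real function of $O$, then $H(U|O)\le\log(1+\mathbb E|U-\hat U|)+3$.*

*(b) Given $(X,O)$, let the $N_j$ be independent Poisson variables with means $M_j(X)$. For any nonnegative functions $b_j$ of $O$, with $0/0=0$,*

$$
I(X;N|O)\le\sum_j\mathbb E\frac{(M_j-b_j)^2}{b_j}.
$$

*(c) If $U$ is uniform on $[0,a]^f$ and $\mathbb E\|U-\hat U(O)\|^2\le v$, then $I(U;O)\ge\frac f2\log\frac{a^2}{2\pi ev}$.*

*Proof.* (a) A nonnegative integer variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$. Apply this to $|U-\lfloor\hat U\rfloor|$, whose mean is at most $1+\mathbb E|U-\hat U|$, and add $\log2$ for the sign.

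(b) The mutual information is at most the mean divergence from the product of the laws $\mathrm{Poi}(b_j)$. This is the duality bound used in [1], [5]. Moreover,

$$
D(\mathrm{Poi}(a)\|\mathrm{Poi}(b))=a\log(a/b)-a+b\le(a-b)^2/b.
$$

(c) Bound the differential entropy of $U-\hat U$ by that of a Gaussian vector. ∎

The legitimate receiver resolves the square root of its intensity up to a constant. This turns the converse into a question about entropies.

**Lemma 2.** *For the channel (1), put $V_j=\lfloor\sqrt{(g*X)_j/g_0}\rfloor$. Along any sequence of codes achieving $(R,R_e)$,*

$$
nR\le H(V)+cn+o(n),\qquad nR_e\le H(V|Z)+cn+o(n).
$$

*Proof.* Only $n+O(1)$ of the $Y_j$ depend on the input, and we discard the others. Take $b_j=g_0(V_j+1)^2+\lambda_B$ in Lemma 1(b). Each term is at most $g_0(2V_j+1)^2/(V_j+1)^2\le4g_0$. Hence both $I(X;Y|V)$ and $I(X;Y|V,Z)$ are at most $cn$. Now use (4). ∎

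For a memoryless legitimate link, $V_i=\lfloor\sqrt{X_i}\rfloor$. We estimate such quantities using the following inequality, valid for $x\ge0$ and real $y$:

$$
\big|\sqrt{y^+}-\lfloor\sqrt x\rfloor\big|\le\min\Big\{1+\sqrt{|y-x|},\ \ 2+\frac{2|y-x|}{\sqrt{1+x}}\Big\}. \tag{8}
$$

The first bound is immediate. The second follows from the first if $x<1$, and from $|\sqrt{y^+}-\sqrt x|\le|y-x|/\sqrt x$ if $x\ge1$.

The next lemma contains the scheme for Theorems 1–3.

**Lemma 3.** *Let the legitimate link be memoryless and $P\ge\max(1,1/\alpha_E)$. Let $T\subseteq\mathbb Z$ have period $\ell$ and density $\delta$, with $T+S=\mathbb Z$. Define*

$$
b_j=P\sum_{t\in T}h_{j-t},\qquad J_i=\alpha_E\sum_{k\ge0}\frac{h_k}{b_{i+k}},\qquad \gamma=\frac1{4\ell}\sum_{i\in[\ell]\setminus T}\log^+\frac1{J_i}.
$$

*Then $\mathcal R$ contains all pairs with*

$$
0\le R_e\le R\le\gamma+\frac\delta2\log P-c,\qquad R_e\le\gamma-c,
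$$

*where $c$ depends only on $\alpha_B$ and $\lambda_B$. In particular, $C_S\ge\gamma-c$.*

*Proof.* Divide the input into blocks of length $m$. For each block separately, give the eavesdropper the counts $Z'_j\sim\mathrm{Poi}((h*X)_j)$, $j\ge1$, where $X$ is that block padded with zeros. She can simulate her true observation by shifting and adding these sequences and adding dark counts. The strengthened channel is memoryless from block to block, so (3) applies.

The sequence $b$ is positive and periodic. Choose $j_0$, independent of $m$, such that $P\sum_{k\ge j_0}h_k\le\frac12\min_jb_j$. Put $a_i=J_i^{-1/2}$ if $i\notin T$ and $j_0\le i\le m$, and put $a_i=0$ otherwise. Since $b_j\le\alpha_EP$, we have $a_i\le\sqrt{P/\alpha_E}\le P$. The inputs in a block are independent, with the following laws.

- For $i\in T$, $X_i$ is uniform on $\{P-k\sqrt P:k=0,1,\dots,\lfloor\sqrt P/2\rfloor\}$.
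- For $i\notin T$, $X_i$ is uniform on $[0,a_i]$.

Write $X_T$ for the inputs of the first kind, and $\tilde b_j$ for their contribution to $(h*X)_j$. For $j_0\le j\le m$,

$$
\tilde b_j\ge\tfrac12\Big(b_j-P\sum_{k\ge j}h_k\Big)\ge\frac{b_j}4.
$$

Apply Lemma 1(b) with $O=X_T$ and reference means $\tilde b_j+(h*a)_j$. The terms with $j<j_0$ vanish, so

$$
I(X;Z'|X_T)\le4\sum_{j=j_0}^m\frac{(h*a)_j^2}{b_j}+\sum_{j>m}(h*a)_j.
$$

By Cauchy–Schwarz, $(h*a)_j^2\le\alpha_E\sum_kh_ka_{j-k}^2$. The first term is therefore at most $4\sum_ia_i^2J_i\le4m$. The second is at most $P\sum_kh_k\min(k,m)$, which is $o(m)$ by dominated convergence. Hence

$$
I(X;Z')\le H(X_T)+4m+o(m). \tag{9}
$$

The legitimate receiver estimates $X_i$ by $(Y_i-\lambda_B)/\alpha_B$. For $i\in T$, Lemma 1(a) applied to $(P-X_i)/\sqrt P$ gives $H(X_i|Y_i)\le c$. For $i\notin T$ with $a_i\ge1$, the mean squared error is at most $ca_i$. Lemma 1(c) then gives $I(X_i;Y_i)\ge\frac12\log^+a_i-c$, and this is trivially true when $a_i<1$. Therefore

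$$
I(X;Y)\ge H(X_T)+m\gamma-cm-o(m). \tag{10}
$$

Finally, $H(X_T)\ge|T\cap[m]|\log(\sqrt P/2)$. Insert (9) and (10) in (3), divide by $m$, and let $m\to\infty$. ∎

### B. Proof of Theorem 1

*1) Achievability.* Let $S'\subseteq S$ be finite and nonempty, and let $h_{\min}=\min_{k\in S'}h_k$. Take a periodic set $T$ of density $\tau(S')$ with $T+S'=\mathbb Z$. Then $b_j\ge Ph_{\min}$ and $J_i\le\alpha_E^2/(Ph_{\min})$. Lemma 3 gives

$$
C_S\ge\frac{1-\tau(S')}4\log\frac{Ph_{\min}}{\alpha_E^2}-c. \tag{11}
$$

If $S$ is finite, take $S'=S$. If $S$ is infinite, $\tau(S')$ can be made arbitrarily small.

*2) A converse for every $h$.* We first show that the eavesdropper learns each input to within about $\sqrt P$. Put $Q_i=\lfloor X_i/\sqrt P\rfloor$ and $N_i=Z_i-\lambda_E-(h*X)_i$. From $Z_i$ and the earlier quantized inputs, form

$$
\hat Q_i=\frac1{h_0}\Big(\frac{Z_i-\lambda_E}{\sqrt P}-\sum_{k\ge1}h_kQ_{i-k}\Big).
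$$

Then

$$
h_0(\hat Q_i-Q_i)=\frac{N_i}{\sqrt P}+\sum_{k\ge0}h_k\Big(\frac{X_{i-k}}{\sqrt P}-Q_{i-k}\Big).
$$

As $\mathbb EN_i^2=\mathbb EZ_i$, this gives $\mathbb E|\hat Q_i-Q_i|\le(\alpha_E+\sqrt{\mathbb EZ_i/P})/h_0$. Also $\sum_{i\le n}\mathbb EZ_i\le n(\alpha_EP+\lambda_E)$. The chain rule, Lemma 1(a) and Jensen's inequality yield

$$
H(Q|Z)\le cn. \tag{12}
$$

Given $Q_i=q$, the number $\sqrt{X_i}$ lies in an interval of length $P^{1/4}(\sqrt{q+1}-\sqrt q)$. So the number of possible values of $V_i$ is at most

$$
2+\frac{P^{1/4}}{\sqrt{q+1}}\le2+P^{1/4}. \tag{13}
$$

Thus $H(V|Z)\le\frac n4\log P+cn$, and Lemma 2 gives $C_S\le\frac14\log P+c$.

*3) The converse for finite $S$.* For $j\in[n]$, let $\Pi_j$ be the index $i\in(j-S)\cap[n]$ for which the pair $(X_i,i)$ is lexicographically largest. This index exists because $0\in S$. The pattern $\Pi$ is a function of $X$, and $H(\Pi)\le n\log|S|$.

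Condition on a value $\Pi=\pi$ of positive probability. The set $T=\{\pi_j:j\in[n]\}$ satisfies $T+S\supseteq[n]$. By (5),

$$
|T|\ge n\tau(S). \tag{14}
$$

For each $j$, draw an arc to $\pi_j$ from every other element of $(j-S)\cap[n]$. Every arc increases $(X_i,i)$, so this directed graph is acyclic. Fix a topological ordering of it that depends only on $\pi$, and expand $H(V|Z,Q,\Pi=\pi)$ by the chain rule in that order.

An index outside $T$ contributes at most $\log(2+P^{1/4})$, by (13). Now let $i=\pi_j\in T$. The other indices $i'\in(j-S)\cap[n]$ precede $i$, so we may use the estimate

$$
\hat X_i=\frac1{h_{j-i}}\Big(Z_j-\lambda_E-\sum_{i'\ne i}h_{j-i'}V_{i'}^2\Big).
$$

For these indices $X_{i'}\le X_i$. Consequently

$$
0\le X_{i'}-V_{i'}^2\le2\sqrt{X_i},\qquad \mathbb E[N_j^2|X]\le\alpha_EX_i+\lambda_E.
$$

It follows that $\mathbb E\big[|\hat X_i-X_i|\,\big|\,X\big]\le c\sqrt{1+X_i}$ on the event $\Pi=\pi$. By (8) and Lemma 1(a), the index $i$ contributes at most $c$. Using (12) and (14), we obtain

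$$
\begin{aligned}
H(V|Z)&\le H(Q|Z)+H(\Pi)+H(V|Z,Q,\Pi)\\
&\le n(1-\tau(S))\log(2+P^{1/4})+cn.
\end{aligned}
$$

Lemma 2 completes the proof. ∎

**Remark 1.** Suppose the Poisson noise in (1) is replaced by additive Gaussian noise of fixed positive variance. The proof of (12) then works with $Q_i=\lfloor X_i\rfloor$. Given this $Q$, each mean $(g*X)_j$ is known to within $\alpha_B$, so $I(X;Y|Z,Q)\le cn$. The secrecy capacity is then bounded for all $g$ and $h$ in our model.

### C. Proof of Theorem 2

*1) Achievability.* The set $T$ used for (11) can be enlarged to a periodic set of any rational density $\delta\in[\tau(S'),1]$, and the bound on $J_i$ remains valid. Lemma 3 then gives, in the limit, all pairs with

$$
0\le\rho_e\le\rho\le\frac{1+\delta}4,\qquad \rho_e\le\frac{1-\delta}4.
$$

Letting $\delta$ approach $1-4\rho_e$, we approximate every point of the stated compact region.

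*2) Converse.* Clearly $R_e\le R$. The bounds on $H(V|Z)$ in Section IV-B give $R_e\le\frac{1-\tau(S)}4\log P+c$. By Lemma 2 and (12),

$$
n(R+R_e)\le\sum_{i=1}^n\big[H(V_i)+H(V_i|Q_i)\big]+cn+o(n).
$$

Since $V_i+1\le2P^{1/4}\sqrt{Q_i+1}$, the first bound in (13) gives

$$
H(V_i|Q_i)\le\log2+\mathbb E\log\Big(1+\frac{\sqrt P}{V_i+1}\Big).
$$

Let $\omega(v)=\big(1+\frac{\sqrt P}{v+1}\big)e^{-v/\sqrt P}$, so that $\sum_{v\ge0}\omega(v)\le c\sqrt P\log P$. Nonnegativity of divergence gives $H(V_i)+\mathbb E\log\omega(V_i)\le\log\sum_v\omega(v)$. Therefore

$$
H(V_i)+H(V_i|Q_i)\le\tfrac12\log P+\log\log P+\frac{\mathbb EV_i}{\sqrt P}+c.
$$

Since $\sum_i\mathbb EV_i\le n\sqrt P$, we conclude that $R+R_e\le\frac12\log P+\log\log P+c$. ∎

### D. Proof of Theorem 3

Write $r=e^{-\beta}$ and $\Lambda=\log P$.

*1) Achievability.* Take $T=\ell\mathbb Z$ in Lemma 3. Then $b_j\ge Ph_0r^{\,j\bmod\ell}$. For $1\le i<\ell$,

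$$
J_i\le\frac{\alpha_Er^{-i}}P\sum_{j\ge i}r^{\ell\lfloor j/\ell\rfloor}\le\frac{\alpha_E\,\ell\,r^{-i}}{(1-r)P}.
$$

Hence

$$
4C_S\ge\Lambda-\frac\Lambda\ell-\frac{\beta(\ell-1)}2-\log\ell-c.
$$

The choice $\ell=\lceil\sqrt{2\Lambda/\beta}\,\rceil$ gives the lower bound.

*2) Converse.* Let $s_i=(h*X)_i/h_0$. Then $s_i=rs_{i-1}+X_i$ and $\sum_{i\le n}\mathbb Es_i\le nP/(1-r)$. With the convention $Z_0=\lambda_E$, put

$$
\hat X_i=\frac{(Z_i-\lambda_E)-r(Z_{i-1}-\lambda_E)}{h_0}.
$$

This estimate satisfies $\mathbb E\big[|\hat X_i-X_i|\,\big|\,X\big]\le c\sqrt{1+s_i}$.

Define $K_i=\lceil\log(1+s_i)\rceil$ and $B_i=\mathbf 1\{X_i\ge s_i/\Lambda\}$. Lemma 1(a) and Jensen's inequality give $\sum_iH(K_i,B_i)\le cn\log\Lambda$. Condition on the value of $(K_i,B_i)$ and estimate $V_i$ by $(\hat X_i^+)^{1/2}$.

- If $B_i=1$, the second bound in (8) gives a mean absolute error of at most $c\sqrt\Lambda$.
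- If $B_i=0$, the first bound in (8) gives a mean absolute error of at most $ce^{K_i/4}$.

Since $K_i\le\log^+s_i+2$, Lemma 1(a) yields

$$
H(V|Z)\le\frac14\,\mathbb E\sum_{i\le n:\,B_i=0}\log^+s_i+cn\log\Lambda. \tag{15}
$$

We bound the sum for each input sequence. If $B_i=0$, then $s_i\le e^{-\beta'}s_{i-1}$, where $\beta'=\beta+\log(1-1/\Lambda)\ge\beta/2$. Put $\Lambda'=\Lambda+\log\Lambda$, and define $\mu>0$ by $\mu+\sqrt{2\beta'\mu}=\Lambda'$. Then

$$
\mu=\Lambda-\sqrt{2\beta\Lambda}+O(\log\Lambda). \tag{16}
$$

Since $B_1=1$, the set $[n]$ splits into runs, each consisting of an index $t$ with $B_t=1$ followed by $\ell-1\ge0$ indices with $B_i=0$. For one run, put $u=\log^+s_t$ and $w=(u-\Lambda')^+$. Then

$$
\begin{aligned}
\sum_{k=1}^{\ell-1}\log^+s_{t+k}-\ell\mu
&\le-\mu+\sum_{k\ge1}(u-\mu-\beta'k)^+\\
&\le-\mu+\frac{(w+\sqrt{2\beta'\mu})^2}{2\beta'}\\
&=\frac{w^2}{2\beta'}+w\sqrt{\frac{2\mu}{\beta'}}\ \le\ c\Lambda(e^w-1)\ \le\ \frac{cs_t}P.
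\end{aligned}
$$

The last step uses $e^w-1\le s_te^{-\Lambda'}=s_t/(P\Lambda)$. Summing over the runs shows that the expectation in (15) is at most $n\mu+cn$. Lemma 2 and (16) finish the proof. ∎

### E. Proof of Theorem 4

Write $\sigma=\sigma(\mathsf G,\mathsf H)$. Zero rows may be discarded.

*1) Achievability.* Fix a maximizing chain in (6), and put

$$
\Gamma_k=D_k\setminus D_{k+1},\qquad f_k=F(D_k,D_{k+1}),\qquad P_k=P^{2^{-k}}.
$$

Choose $f_k$ rows of $\mathsf G$ that are supported in $D_k$ and are linearly independent modulo $\mathcal H(D_k)+\mathbb R^{D_{k+1}}$. Collect them in a matrix $\mathsf G^{(k)}$. By this independence, there is a matrix $\mathsf B_k$ with $\mathsf G^{(k)}\mathsf B_k=\mathsf I$ whose columns lie in $\mathbb R^{D_k}$ and are orthogonal to $\mathcal H(D_k)+\mathbb R^{D_{k+1}}$. In particular, its columns are supported in $\Gamma_k$. Take

$$
X=\sum_{k=0}^{d-1}P_k\Big(\tfrac12\mathbf 1_{\Gamma_k}+\mathsf B_kU_k\Big),
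$$

where the $U_k$ are independent and uniform on $[0,\epsilon]^{f_k}$. Here $\epsilon>0$ is a constant small enough that $\|\mathsf B_kU_k\|_\infty\le\frac12$. Then $0\le X_i\le P_k$ for all $i\in D_k$.

Consider a row $v$ of $\mathsf H$, and let $k$ be the largest index with $\operatorname{supp}v\subseteq D_k$. Then $v\mathsf B_k=0$ and $v\mathbf 1_{\Gamma_k}>0$. So $vX$ differs from the constant $\frac12P_kv\mathbf 1_{\Gamma_k}\ge P_k/c$ by at most $cP_{k+1}=c\sqrt{P_k}$. Lemma 1(b) gives $I(X;Z)\le c$.

The counts belonging to $\mathsf G^{(k)}$ have conditional mean $P_kU_k$, plus a known vector, plus a term of norm at most $c\sqrt{P_k}$. Their conditional variances are at most $cP_k$. Thus $U_k$ can be estimated with mean squared error at most $c/P_k$. By independence and Lemma 1(c),

$$
I(X;Y)\ge\sum_kI(U_k;Y)\ge\sum_k\frac{f_k}2\log P_k-c=\sigma\log P-c.
$$

Now apply (3).

*2) Converse.* We prove that every input vector with $p=1+\sum_i\mathbb EX_i<\infty$ satisfies

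$$
I(X;Y|Z)\le\sigma\log p+m\log(1+\log p)+c. \tag{17}
$$

This suffices. Over $n$ uses of a memoryless channel, $I(X;Y|Z)$ is at most the sum of the corresponding single-use quantities, and the right side of (17) is increasing and concave in $p$.

Let $K_i=\lceil\log(1+X_i)\rceil$. Jensen's inequality and Lemma 1(a) give

$$
\mathbb E\max_iK_i\le1+\log p,\qquad H(K)\le m\log(1+\log p)+c. \tag{18}
$$

Condition on $K=a$. Put $a^*=\max_ia_i$ and, for $t\ge0$,

$$
D(t)=\{i:a_i\le t\},\qquad \mathcal V(t)=\mathcal H(D(t))+\mathbb R^{D(t/2)}.
$$

For each vector $v$ in the natural spanning set of $\mathcal V(t)$, the eavesdropper can estimate $vX$ with mean absolute error at most $ce^{t/2}$. For a row of $\mathsf H$ supported in $D(t)$, she uses its count minus $\lambda_E$. For the unit vector of an index in $D(t/2)$, she uses the estimate $0$.

Give each row $v$ of $\mathsf G$ the weight $w(v)=\max\{a_i:i\in\operatorname{supp}v\}$, and list the rows in order of nondecreasing weight. Put $Q_v=\lfloor e^{-w(v)/2}\,vX\rfloor$. The number $e^{w(v)/2}(Q_v+1)$ is within $e^{w(v)/2}$ of $vX$, and it is at least $\max(1,vX)\ge e^{w(v)}/c$. Adding $\lambda_B$ to it and using the result as the reference mean in Lemma 1(b), we get

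$$
I(X;Y|Z,K=a)\le H(Q|Z,K=a)+c. \tag{19}
$$

Let $w'(v)$ be the least $t\ge w(v)$ for which $v$ lies in the span of $\mathcal V(t)$ and the earlier rows of the list. It exists because $\mathcal V(2a^*)=\mathbb R^m$. Write $v$ as a linear combination of these earlier rows and the spanning vectors of $\mathcal V(w'(v))$. Only finitely many such spanning families exist, so the coefficients can be bounded independently of $a$.

For an earlier row $\tilde v$, the value $Q_{\tilde v}$ determines $\tilde vX$ to within $e^{w(\tilde v)/2}\le e^{w'(v)/2}$. Hence $Z$ and the earlier quantized values give an estimate of $vX$ with mean absolute error at most $ce^{w'(v)/2}$. By the chain rule and Lemma 1(a),

$$
H(Q|Z,K=a)\le\frac12\sum_v\big(w'(v)-w(v)\big)+c. \tag{20}
$$

Fix $t$. The rows with $w(v)\le t$ form an initial segment of the list, and they span $\mathcal G(D(t))$. When they are added to $\mathcal V(t)$ in order, the dimension increases exactly at those rows with $w'(v)>t$. So the number of rows with $w(v)\le t<w'(v)$ is $F(D(t),D(t/2))$, which vanishes for $t\ge2a^*$. Integrating in $t$ and splitting the range dyadically gives

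$$
\begin{aligned}
\frac12\sum_v\big(w'(v)-w(v)\big)
&=\frac12\int_0^{2a^*}F\big(D(t),D(t/2)\big)\,dt\\
&=\int_{a^*}^{2a^*}\sum_{k\ge0}2^{-k-1}F\big(D(2^{-k}s),D(2^{-k-1}s)\big)\,ds.
\end{aligned}
$$

For $s\ge a^*$, the sets $D(2^{-k}s)$ form a nonincreasing sequence that starts at $[m]$. Since $F(D,D)=0$ and $F\ge0$, deleting repetitions and appending $\emptyset$ if necessary cannot decrease the inner sum. That sum is therefore at most $\sigma$, and the integral is at most $\sigma a^*$.

By (19) and (20), $I(X;Y|Z,K=a)\le\sigma a^*+c$. Since $I(X;Y|Z)\le H(K)+I(X;Y|Z,K)$, the bounds (18) give (17). ∎

*Proof of Corollary 1.* Take any chain, and let $\Gamma_k=D_k\setminus D_{k+1}$. Consider the submatrix of $\mathsf H$ formed by the rows supported in $D_k$ and the columns in $\Gamma_k$. Let $T_k\subseteq\Gamma_k$ index a basis of its column space. Since $\mathcal G(D_k)=\mathbb R^{D_k}$, we have $F(D_k,D_{k+1})=|\Gamma_k|-|T_k|$.

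Every nonzero row of this submatrix is nonzero on $T_k$. So $\bigcup_kT_k$ meets the support of every nonzero row of $\mathsf H$, and $\sum_kF(D_k,D_{k+1})\le m-\kappa$. The term $k=0$ vanishes because $\mathsf H$ has rank $m$. Hence $\sigma\le(m-\kappa)/4$. Equality is attained by taking $D_1$ to be the complement of a smallest set meeting all nonzero rows, followed by $\emptyset$.

Finally, let $\mathsf H$ be $m\mathsf I$ plus the adjacency matrix of a graph on $m$ vertices. This matrix is strictly diagonally dominant, so it has rank $m$. Its $\kappa$ is the domination number of the graph, which is NP-hard to compute. ∎

### F. Proof of Theorem 5

*1) The pre-log.* Blocks of $m$ inputs separated by $L$ zeros create the memoryless channel $(\mathsf G_m,\mathsf H_m)$. By Theorem 4,

$$
\liminf_{P\to\infty}\frac{C_S}{\log P}\ge\frac{\sigma_m}{m+L}.
$$

For the converse, cover the output indices $[n+L]$ by disjoint groups of $m-L$ consecutive indices. The outputs $Y_{(b)},Z_{(b)}$ of group $b$ depend on a window $X_{(b)}$ of $m$ inputs. The corresponding matrices $\mathsf G^\circ,\mathsf H^\circ$ consist of rows $L+1,\dots,m$ of $\mathsf G_m,\mathsf H_m$. After the remaining $Y_j$ are discarded, conditional independence gives

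$$
I(X;Y|Z)=H(Y|Z)-H(Y|X)\le\sum_bI(X_{(b)};Y_{(b)}|Z_{(b)}).
$$

Each input belongs to at most $m$ windows. So (4), (17) and Jensen's inequality give

$$
\limsup_{P\to\infty}\frac{C_S}{\log P}\le\frac{\sigma(\mathsf G^\circ,\mathsf H^\circ)}{m-L}.
$$

Adding a row to $\mathsf G^\circ$ cannot decrease any value of $F$. Adding a row to $\mathsf H^\circ$ decreases each value by at most one. The weights in (6) sum to less than one, so $\sigma(\mathsf G^\circ,\mathsf H^\circ)\le\sigma_m+2L$.

Since $\mathsf H_m$ has rank $m$, the term $k=0$ in (6) vanishes and $\sigma_m\le m/4$. The two bounds in (7) therefore differ by $O(1/m)$. This proves that the limit exists, satisfies (7), and is at most $1/4$.

*2) The bounded case.* Suppose that $g=q*h$ without cancellation, and put $M_j=(g*X)_j$. If $q_k\ne0$, the inclusion $k+S\subseteq\operatorname{supp}g$ gives $(h*X)_{j-k}\le cM_j$. The estimate

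$$
\hat M_j=\sum_{k<j}q_k(Z_{j-k}-\lambda_E)
$$

has conditional mean $M_j$ given $X$, and conditional variance at most $c(1+M_j)$. By (8) and Lemma 1(a), $H(V_j|Z)\le c$. Lemma 2 gives $C_S\le c$.

*3) The unbounded case.* Suppose that $h$ does not divide $g$ without cancellation, so that $L\ge1$. Take $m=3L+1$, $j=2L+1$ and

$$
D=j-\operatorname{supp}g\subseteq\{L+1,\dots,2L+1\}.
$$

A row of $\mathsf H_m$ whose support meets $D$ has index in $\{L+1,\dots,3L+1\}$, so it contains all the taps of $h$. The nonzero rows supported in $D$ are therefore exactly the rows $j-k$ with $k+S\subseteq\operatorname{supp}g$.

Row $j$ of $\mathsf G_m$ is supported in $D$, and by assumption it is not in the span of those rows. Thus $F(D,\emptyset)\ge1$. The chain $[m]\supsetneq D\supsetneq\emptyset$ gives $\sigma_m\ge1/4$, and (7) gives $\sigma(g,h)\ge1/(16L+4)$. ∎

*Proof of Corollary 2.* The first case follows from Theorem 5. The second follows from Theorem 1, since $\tau(\{0,1\})=1/2$.

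In the third case, $\theta_B$ and $\theta_E$ are positive and distinct. Each of $\mathsf G_m,\mathsf H_m$ has one row with support $\{1\}$, one with support $\{m\}$, and one with support $\{i,i+1\}$ for each $i<m$. The two rows with support $\{i,i+1\}$ are linearly independent.

The spaces defining $F(D,D')$ are direct sums over the maximal intervals $I$ of $D$. The eavesdropper's two-tap rows inside $I$ span a hyperplane of $\mathbb R^I$ whose normal vector has no zero entry on $I$. Adding any unit vector of $\mathbb R^I$ therefore gives all of $\mathbb R^I$. So $I$ contributes $0$ if it meets $D'\cup\{1,m\}$. Otherwise it contributes $1$ if $|I|\ge2$, and $0$ if $|I|=1$.

Given a chain, say that an index in $D_k\setminus D_{k+1}$ has level $k$. An interval that contributes to the $k$th term of (6) has $k\ge1$, consists of at least two indices of level $k$, and has two neighbors of smaller level. Contributing intervals are thus pairwise disjoint and nonadjacent, also across different levels. There are at most $m/3$ of them, each with weight at most $1/4$. Hence $\sigma_m\le m/12$.

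For $m=3u+1$, the choice $D_1=\{i\in[m]:i\not\equiv1\pmod3\}$ and $D_2=\emptyset$ gives $\sigma_m\ge u/4$. Now let $m\to\infty$ in (7). ∎

## V. Examples

Table II evaluates Theorem 1. The value $\tau(\{0,1,3\})=2/5$ is due to Newman [13], and the other finite sets in the table tile $\mathbb Z$. The pre-log depends on the arithmetic of the delays, and not on the strengths of the echoes.

**Table II. Secrecy pre-logs for a memoryless legitimate link.**

| Delay set $S$ | $\{0\}$ | $\{0,k\}$, $k\ge1$ | $\{0,1,3\}$ | $\{0,1,2\}$ | $\{0,\dots,L\}$ | infinite |
|---|---|---|---|---|---|---|
| $\tau(S)$ | $1$ | $1/2$ | $2/5$ | $1/3$ | $1/(L+1)$ | $0$ |
| Pre-log | $0$ | $1/8$ | $3/20$ | $1/6$ | $L/(4L+4)$ | $1/4$ |

Two intensity scales suffice in Theorem 1 and Corollary 1, but not in Theorem 4. Take $m=4$. Let the legitimate detectors receive $X_2+X_3$ and $X_4$, and let the eavesdropper's detectors receive

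$$
X_1,\qquad X_1+X_2,\qquad X_3,\qquad X_3+X_4.
$$

Her matrix is invertible, so a chain with $d\le2$ has value at most $\frac14\max_DF(D,\emptyset)$. The value $F(D,\emptyset)=2$ would require $D\supseteq\{2,3,4\}$, but then $\mathcal H(D)$ contains the second legitimate row. Such chains therefore give at most $1/4$.

The chain $[4]\supset\{2,3,4\}\supset\{4\}\supset\emptyset$ gives $\frac14+\frac18=\frac38$. In the corresponding scheme, $X_1$ is of order $P$ and conceals $X_2$, which is of order $P^{1/2}$. At the same time $X_3$ is of order $P^{1/2}$ and conceals $X_4$, which is of order $P^{1/4}$.

## VI. Conclusions

The saturation of the secrecy capacity found in [1] depends on how the two receivers' impulse responses are related. For finite responses, it occurs exactly when the eavesdropper's response divides the legitimate one without cancellation. In every other finite case, the transmitter can use shot noise to obtain logarithmic growth. With a memoryless legitimate link, the pre-log is $(1-\tau(S))/4$, which is at most half the pre-log of the capacity without secrecy. For memoryless multi-aperture channels it is given by (6).

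These results assume direct detection and known responses. The offset model of Corollary 2 also assumes that the eavesdropper cannot move or subdivide her counting windows. Optical echoes delayed by whole slots need no such assumption, because her received intensity is then constant on each slot and the counts are sufficient statistics. We have not determined the additive constant in Theorem 1, nor whether the $\log\log P$ terms in Theorems 3 and 4 are necessary.
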